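# Global Convergence of Hebbian Learning for Fully Observed Noisy-Or Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng and Zhou proposed two Hebbian rules for learning a noisy-or belief network from complete cases and a known node order. Their convergence theorem concerns epoch mode and promises only a local maximum of the likelihood. Convergence in sequential mode was left as a conjecture. We analyze the unmodified rules from any positive initial state with strengths below one. For independent cases from an arbitrary distribution, and learning rates with divergent sum and summable squares, the learned strengths converge with probability one to a global maximum. For an identifiable noisy-or target with strengths below one and a small constant rate α, we prove the conjecture, with finite-time moment bounds and the leading term of the limiting variances. In the same setting a quadratic program determines, apart from a borderline case, which absent links vanish exponentially and which survive with average strength of order α. Survival already occurs in a network of four nodes.

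## 1 Introduction

A belief network is useful only when its links and probabilities can be acquired at a reasonable cost. Noisy-or networks are attractive in this respect because each link carries a single number, its causal strength, and a link is absent exactly when this number is zero. A method that learns the strengths therefore also learns the structure.

Peng and Zhou[13] obtained such a method by extending the Hebbian rule. Their main theorem (Theorem 3 of [13]) treats the differential equations of *epoch mode*, in which each update averages over a fixed database. It states that the likelihood is nondecreasing after some time. The method was designed, however, for *sequential mode*, in which every case causes an update. They conjectured that the strengths then behave like moving averages, with means near the target values and small variances. Their experiments also suggested that the strengths of absent links tend to zero.

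Later work bears on these questions. The likelihood is concave in suitable coordinates[10], and the sequential rules are an instance of the online EM algorithm. Cappé and Moulines[3] proved that online EM with decreasing rates approaches the set of stationary points, *assuming* that the iterates stay away from the boundary of the parameter space. That assumption excludes successful structure learning, because the strength of an absent link lies on the boundary. The boundary also contains false equilibria, and the gradient is unbounded near parts of it.

In this paper we construct a Liapunov function that controls the rules in every state, however close to the boundary. We prove four results.

1. In epoch mode the likelihood increases from the start to its global maximum (Theorem 1).
2. In sequential mode, with independent cases from any distribution and the usual decreasing rates, the strengths converge almost surely to a global maximizer. No stability or uniqueness assumption is needed (Theorem 2).
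3. For an identifiable target with strengths below one and a small constant rate α, the conjecture holds. Genuine strengths eventually fluctuate on the scale $\sqrt\alpha$, while those of absent links are $O(\alpha)$ (Theorem 3).
4. In the same setting, we find the almost sure decay exponent and time average of each absent link, up to higher-order terms in α (Theorem 4).

Section 2 fixes the notation. Section 3 presents the rules and proves global convergence. Section 4 treats constant rates. Section 5 compares the results with earlier work, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Noisy-Or Belief Networks

Let the binary nodes $v_1,\dots,v_n$ be listed in causal order, with the roots first. The links into different nodes are learned separately, so we fix one non-root node. Let $z$ be its value, and let $u\in\{0,1\}^d$ be the values of the nodes preceding it. A *source* is any distribution of the *case* $(u,z)$, for example the empirical distribution of a database. Only cases of positive probability are considered. We write $\bar E$ for the mean over one case, with everything else held fixed.

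Under strengths $y\in[0,1]^d$, the probability of $z=1$ given $u$ is
$$F_y(u)=1-\prod_i(1-y_iu_i),$$
and the mean log-likelihood is
$$L(y)=\bar E\,[\,z\ln F_y(u)+(1-z)\ln(1-F_y(u))\,].$$
Let $p_i=P(u_i=1)$. A node with $p_i=0$ affects nothing and its strength is never changed, so we discard it. No strengths can explain $z=1$ when $u=0$, and the rules below ignore $z$ in that case, so we reset it to zero.

The function $L:[0,1]^d\to[-\infty,0]$ is continuous. Let $\mathcal M$ be its set of global maximizers. The likelihood in [13], divided by the number of cases, is the sum of the functions $L$ of the non-root nodes and the terms $p_i\ln x_i+(1-p_i)\ln(1-x_i)$ of the roots, where $x_i$ is the learned prior.

Put $s(\eta)=-\ln(1-\eta)$ and $s_i=s(y_i)$, as in Neal[9]. Then $F_y=1-e^{-u\cdot s}$, so $L$ is concave in $s$. Its gradient is
$$g_i=\frac{\partial L}{\partial s_i}=\bar E[u_i\varepsilon],\qquad \varepsilon=\frac{z}{F_y(u)}-1,$$
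where $\varepsilon=-1$ whenever $z=0$. For $c\in[0,1)^d$ write $s_i^*=s(c_i)$. Concavity gives
$$\sum_i g_i(y)(s_i-s_i^*)\le L(y)-L(c).\tag{1}$$

## 3 The Two Learning Rules and Their Convergence

The *state* of the learning network is $(x,w)$, and the learned strengths are $y_i=w_i/x_i$. A prime denotes the value after one case, and $\Delta f=f'-f$. For a learning rate $\alpha\in(0,1)$, the rules of [13] are
$$\text{Rule 1: }\ \Delta x_i=\alpha(u_i-x_i),\qquad \text{Rule 2: }\ \Delta w_i=\alpha\Big(\frac{u_izy_i}{F_y(u)}-w_i\Big).$$
We assume throughout that $0<w_i<x_i\le1$ initially. These inequalities persist because $F_y(u)\ge y_i$ when $u_i=1$. Dividing the updated values gives
$$y_i'=y_i(1+\beta_i\varepsilon),\qquad \beta_i=\frac{\alpha u_i}{x_i'}=\frac{\alpha u_i}{x_i+\alpha(1-x_i)}.\tag{2}$$

We measure errors by
$$D(c,y)=\int_c^y\frac{s(\eta)-s(c)}{\eta}\,d\eta,\qquad B(p,x)=x-p-p\ln\frac xp .$$
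These functions satisfy
$$D(c,y)\ge\tfrac12(y-c)^2,\qquad D(0,y)\ge y,\qquad B(p,x)\ge\tfrac12(x-p)^2.\tag{3}$$
In terms of the dilogarithm $\mathrm{Li}_2(y)=\int_0^ys(\eta)\,d\eta/\eta$,
$$D(c,y)=\mathrm{Li}_2(y)-s(c)\ln y+(\text{a function of }c).\tag{4}$$

Below, $C$, $\gamma$ and $\alpha_0$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, may depend on the source, the initial state, and the fixed quantities in a statement. They never depend on α, the time, or the current state.

### 3.1 Learning in Epoch Mode

Averaging the rules over the source gives the differential equations of [13]. In the variables $x$ and $y$ they read
$$\dot x_i=\alpha(p_i-x_i),\qquad \dot y_i=\alpha y_ig_i/x_i.\tag{5}$$

**Theorem 1:** Under Eq. (5), for any source, $L(y(t))$ is nondecreasing on $t\ge0$ and tends to $\max L$. With $\rho=\min\{1,\min_i x_i(0)/p_i\}$, every $c\in[0,1)^d$ satisfies
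$$L(c)-L(y(t))\le\frac{1}{\rho\alpha t}\sum_i x_i(0)D(c_i,y_i(0)),\qquad t>0.$$

**Proof:** Since $-p_iy_i\le y_ig_i\le p_i(1-y_i)$ and $x_i$ is bounded away from zero, $y$ stays in $(0,1)^d$ for all time. The chain rule gives
$$\dot L=\alpha\sum_i\frac{y_ig_i^2}{(1-y_i)x_i}\ge0.$$
Let $\psi(t)=1-(1-\rho)e^{-\alpha t}$ and $\Phi=\sum_ix_iD(c_i,y_i)$. Solving for $x_i$ shows that $\dot x_i/x_i\le\dot\psi/\psi$. By Eq. (1),
$$\frac{d}{dt}\frac{\Phi}{\psi}\le-\frac{\alpha}{\psi}\,(L(c)-L(y)).$$
If $L(c)-L(y(t))$ is positive, it was at least as large at all earlier times. Integration, with $\psi\le1$ and $\Phi\ge0$, proves the bound. Finally, the supremum of $L$ over $[0,1)^d$ is $\max L$ by continuity. □

The root terms also increase to their maxima, because $x_i$ moves monotonically to $p_i$. The likelihood of the whole network therefore increases to its global maximum.

### 3.2 Learning in Sequential Mode

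From now on the cases are independent draws from the source. Two difficulties appear: $\varepsilon$ is unbounded, and the effective rate $\beta_i$ is large when $x_i$ is small. The next lemma handles both. (See Appendix for proof.) Call node $i$ *sure* if $P(u_i=1,z=0)=0$.

**Lemma 1:** Suppose no node is sure, so that $\mathcal M\subset[0,1)^d$. Fix $c\in\mathcal M$ and a sufficiently large $K$, and put
$$V=\sum_i\big[p_iD(c_i,y_i)+KB(p_i,x_i)\big],$$
$$\Gamma=\min\{1,L(c)-L(y)\},\qquad r^2=|x-p|^2+|y-c|^2.$$
There is a function $\zeta$ of the state and the case such that, in every state and for every $\alpha\le\alpha_0$,
$$\Delta V\le\alpha\zeta+C\alpha^2,\qquad |\zeta|\le Cr,\qquad \bar E\zeta\le-\tfrac12\Gamma-|x-p|^2.$$

We also use the theorem of Robbins and Siegmund[15]. If nonnegative adapted sequences satisfy $E[X_{t+1}\mid\mathcal F_t]\le X_t+a_t-b_t$, then, almost surely on $\{\sum a_t<\infty\}$, $X_t$ has a finite limit and $\sum b_t<\infty$.

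**Theorem 2:** Let the source be arbitrary. Let the deterministic rates $\alpha_t\in(0,1)$ satisfy $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Then, with probability one, $x(t)\to p$ and $y(t)$ converges to a point of $\mathcal M$.

**Proof:** We have $\bar E(x_i'-p_i)^2\le(1-\alpha_t)(x_i-p_i)^2+\alpha_t^2$, so the Robbins–Siegmund theorem gives $x(t)\to p$. The same argument applies to the moving average of any event determined by the case.

Suppose first that no node is sure. Fix $c\in\mathcal M$ and apply Lemma 1 from a time after which $\alpha_t\le\alpha_0$. Almost surely $V$ converges and $\sum\alpha_t\Gamma(t)<\infty$. Hence $\Phi_c(t)=\sum_ip_iD(c_i,y_i(t))$ converges.

By Eq. (4), $\Phi_c(t)$ is affine in $s^*$, apart from a term independent of $t$. Choose finitely many maximizers whose vectors $s^*$ affinely span those of all maximizers. It follows that, almost surely, $\Phi_c(t)$ converges for all $c\in\mathcal M$ at once. Since $\liminf\Gamma(t)=0$, a subsequence of $y(t)$ tends to some $c\in\mathcal M$. For that $c$ the limit of $\Phi_c$ is zero, and Eq. (3) gives $y(t)\to c$.

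Now let the set $I$ of sure nodes be nonempty. Call a case sure if $u_i=1$ for some $i\in I$. In such a case $z=1$ and $\varepsilon\ge0$. For $i\in I$, Eq. (2) shows that $y_i$ never decreases and that $\Delta y_i\ge\alpha_tu_iy_i(0)\varepsilon$. Summing over time and taking expectations, we obtain
$$\sum_t\alpha_t\,\bar E[\varepsilon\,1_{\rm sure}]<\infty\quad\text{almost surely},\tag{6}$$
where the mean is taken in the state at time $t$.

Let $L_0$ be $L$ with the sure cases omitted. It depends only on the coordinates outside $I$. Consider the modified step that leaves $y$ unchanged in sure cases. Lemma 1 holds for this step, for $L_0$ and for these coordinates. The proof is the same, with $\varepsilon=0$ in sure cases and with those cases omitted from the likelihood and its derivatives.

In a sure case the true step adds at most $\sum_{i\notin I}\Delta\mathrm{Li}_2(y_i)$ to $V$. For $i\notin I$, the difference $x_i-w_i$ dominates a moving average of $u_i(1-z)$, whose limit is positive. Thus $\limsup y_i<1$, while $x_i\to p_i>0$. By Eq. (2), the added term is eventually at most a finite random constant times $\alpha_t\varepsilon1_{\rm sure}$, whichever case comes next. Its conditional means are summable by Eq. (6).

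The first argument now shows that the coordinates outside $I$ converge to a maximizer of $L_0$. Those in $I$ converge by monotonicity. Since $\sum\alpha_t=\infty$, Eq. (6) forces $F_{y(\infty)}(u)=1$ in every sure case. Hence $L(y(\infty))=\max L_0\ge\max L$. □

## 4 Learning With a Constant Rate

In this section α is constant, and we make the following assumption.

**(T)** There is a nonzero $c\in[0,1)^d$ with $P(z=1\mid u)=F_c(u)$, and the possible values of $u$ span $\mathbb R^d$.

This holds at every non-root node of a target network in which root priors lie in $(0,1)$, strengths are below one, and each non-root node has a parent. Indeed, all patterns $(1,\dots,1,0,\dots,0)$ are then possible. The first root may also have prior one, which models a leak.

Under (T) no node is sure. Pinsker's inequality gives $L(c)-L(y)\ge2\bar E(F_y-F_c)^2$. By the spanning condition, the right side vanishes only at $c$ and grows quadratically there. Thus $\mathcal M=\{c\}$, and Lemma 1 holds with
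$$\bar E\zeta\le-\gamma r^2.\tag{7}$$

Let $S=\{i:c_i>0\}$ index the genuine links and $N$ the absent ones. For $k\in N$ let
$$\sigma_k=P(u_S=0\mid u_k=1).$$
Call $k$ *exposed* if $\sigma_k>0$. Call it *shadowed* if $\sigma_k=0$, that is, if it never occurs without a genuine parent. Let $N_1$ and $N_0$ be the exposed and the shadowed sets. If a leak is among the genuine parents, every absent link is shadowed.

Put $\omega=(1-F_c)/F_c$ when $u_S\ne0$, and $\omega=0$ otherwise. Define
$$H=\bar E[\omega uu^T],\qquad R=\operatorname{diag}\Big(\frac{c_i}{(1-c_i)p_i}\Big)_{i\in S}.$$
The block of $H$ on $S\cup N_0$ is positive definite, because these coordinates of $u$ span their space and all vanish when $\omega=0$. Hence $RH_{SS}$ is similar to a symmetric positive definite matrix, and
$$RH_{SS}\Sigma+\Sigma H_{SS}R=RH_{SS}R$$
has a unique solution $\Sigma$, which is positive definite.

For $k\in N_0$ let $b_k=H_{SS}^{-1}H_{Sk}$ and $\tilde u_k=u_k-b_k\cdot u_S$, and put
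$$\mu_k=\frac12\Big(\bar E\big[\tilde u_k\,\omega(1+2\omega)\,u_S^T\Sigma u_S\big]-\frac{H_{kk}}{p_k}+\sum_{i\in S}b_{ki}\frac{H_{ii}}{p_i}\Big).\tag{8}$$
Finally, let $J=H_{N_0N_0}-H_{N_0S}H_{SS}^{-1}H_{SN_0}$. This Schur complement is positive definite.

### 4.1 Moments of the Learned Strengths

By Eq. (4) and the definition of $B$, we can fix $\kappa>0$ so that $1/(x_ky_i)\le Ce^{\kappa V}$ for all $k$ and all $i\in S$. Put
$$\Lambda=e^{\kappa V}-1,\qquad \Lambda_\alpha=\Lambda+\alpha.$$
Near the target state $(x,y)=(p,c)$, let $\chi=s_S-s_S^*$ and $\xi=(\chi,x-p)$. We *cut off* these functions, that is, we multiply them by a smooth $[0,1]$-valued function of $(x,w)$ that equals one near the target and has small support. Since $(x,w)$ moves by $O(\alpha)$, a smooth function that has been cut off is bounded and has increments $O(\alpha)$ in every state. Let
$$\mathcal A=\operatorname{diag}(RH_{SS},\mathrm{Id}),\qquad \mathcal T(X)=\mathcal AX+X\mathcal A^T,\qquad \hat\Sigma=\operatorname{diag}(\Sigma,\tfrac12\mathrm{Cov}(u)).$$

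The next lemma gives the mean effect of one case. The one after it supplies a second Liapunov function, which is needed to bring the absent links down to order α. (See Appendix for proofs.)

**Lemma 2:** Under (T), the following hold in every state for $\alpha\le\alpha_0$.

(a) $\bar E\Delta\xi=-\alpha\mathcal A\xi+O(\alpha\Lambda_\alpha)$ and $\bar E\Delta(\xi\xi^T)=-\alpha\mathcal T(\xi\xi^T-\alpha\hat\Sigma)+O(\alpha\Lambda_\alpha^{3/2})$.

(b) For all $k$, $|\Delta\ln y_k|\le C\alpha(1+\Lambda)$. For $k\in N_1$,
$$\bar E\Delta\ln y_k=-\alpha\sigma_k+O(\alpha\Lambda_\alpha^{1/2}+\alpha\Lambda).$$

(c) For $k\in N_0$ there is a function $\Psi_k$ of the state such that $\Psi_k-p_k\ln y_k$ is bounded and
$$\bar E\Delta\Psi_k=\alpha^2\mu_k-\alpha(Jy_{N_0})_k+O(\alpha\Lambda_\alpha^{3/2}+\alpha|y_{N_1}|).$$

**Lemma 3:** Under (T), for each integer $m\ge1$ there is a function $W$ of the state with $\gamma|y_N|^m\le W\le C(\Lambda^m+\Lambda^{m+1})$ such that, in every state and for $\alpha\le\alpha_0$,
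$$\bar E\Delta W\le-\gamma\alpha\Lambda^{m+1}+C\alpha^{m+2},\tag{9}$$
$$\bar E\Delta(\Lambda^m)\le-\gamma\alpha\Lambda^m+C\alpha|y_N|^m+C\alpha^{m+1}.\tag{10}$$

We can now prove the conjecture. The last two estimates below are the counterparts, for Rule 2, of the mean and variance formulas that [13] gives for Rule 1.

**Theorem 3:** Assume (T) and fix an integer $m\ge1$. For every constant rate $\alpha\le\alpha_0$ and every $t\ge0$,
$$E\Big(|x(t)-p|^2+|y_S(t)-c_S|^2+\sum_{k\in N}y_k(t)\Big)^m\le C\Big(\alpha+\frac1{1+\alpha t}\Big)^m.$$
Moreover, for every $i\in S$,
$$\limsup_{t\to\infty}|Ey_i(t)-c_i|\le C\alpha,\qquad \limsup_{t\to\infty}\big|\mathrm{Var}\,y_i(t)-\alpha(1-c_i)^2\Sigma_{ii}\big|\le C\alpha^{3/2}.$$

**Proof:** Let $\delta_t=\alpha+1/(1+\alpha t)$ and $n_t=EW(t)$. The upper bound on $W$ and Jensen's inequality give
$$E\Lambda^{m+1}(t)\ge\gamma\min\{n_t,n_t^{1+1/m}\}.$$
By Eq. (9), $n_t$ never grows by more than $C\alpha^{m+2}$ in one step, and for small α it decreases whenever $n_t\ge1$. So $n_t\le C$, and therefore
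$$n_{t+1}\le n_t-\gamma\alpha n_t^{1+1/m}+C\alpha^{m+2}\le\big(1-(m+1)\alpha\delta_t\big)n_t+C_1\alpha\delta_t^{m+1}.$$
The second step is Young's inequality. We take $\alpha_0$ small enough that $(m+1)\alpha\delta_t\le1$. Since $\delta_{t+1}^m\ge(1-m\alpha\delta_t)\delta_t^m$, induction gives $n_t\le\max\{n_0,C_1\}\,\delta_t^m$. Hence $E|y_N(t)|^m\le C\delta_t^m$.

Insert this in Eq. (10), and use $\delta_l\le(1+\alpha(t-l))\delta_t$ for $l\le t$. Then
$$E\Lambda^m(t)\le Ce^{-\gamma\alpha t}+C\alpha\sum_{l<t}e^{-\gamma\alpha(t-1-l)}\delta_l^m\le C\delta_t^m.\tag{11}$$
The first assertion follows from Eq. (3) and $V\le C\Lambda$.

The maps $\mathcal A$ and $\mathcal T$ are diagonalizable with positive eigenvalues. So $\mathrm{Id}-\alpha\mathcal A$ and $\mathrm{Id}-\alpha\mathcal T$ contract by a factor $1-\gamma\alpha$ in fixed norms. Lemma 2(a) and Eq. (11) with $m=2$ give
$$\limsup|E\xi|\le C\alpha,\qquad \limsup|E\xi\xi^T-\alpha\hat\Sigma|\le C\alpha^{3/2}.$$
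In every state, $y_i-c_i=(1-c_i)\chi_i+O(\Lambda)$ and $(y_i-c_i)^2=(1-c_i)^2\chi_i^2+O(\Lambda^{3/2})$. The remaining assertions follow. □

In particular, any fixed cut-off value between zero and the smallest genuine strength recovers the parents at time $t$ with probability $1-O(\delta_t^m)$.

### 4.2 Extinction and Survival of Absent Links

Let $\lambda$ be the unique solution of the quadratic program
$$\text{minimize }\ \tfrac12\lambda^TJ\lambda-\mu^T\lambda\quad\text{subject to }\ \lambda\in[0,\infty)^{N_0},$$
and let $\nu=J\lambda-\mu$. The optimality conditions are $\lambda_k\ge0$, $\nu_k\ge0$ and $\lambda_k\nu_k=0$.

**Theorem 4:** Assume (T). For every constant rate $\alpha\le\alpha_0$, the following hold with probability one. Each exposed link satisfies
$$\limsup_{t\to\infty}\Big|\frac{\ln y_k(t)}t+\alpha\sigma_k\Big|\le C\alpha^{3/2}.$$
Each shadowed link satisfies
$$\limsup_{t\to\infty}\Big|\frac{\ln y_k(t)}t+\frac{\alpha^2\nu_k}{p_k}\Big|\le C\alpha^{5/2},\qquad \limsup_{t\to\infty}\Big|\frac1t\sum_{l<t}y_k(l)-\alpha\lambda_k\Big|\le C\alpha^{3/2}.$$
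Thus exposed links, and shadowed links with $\nu_k>0$, tend to zero exponentially. Shadowed links with $\lambda_k>0$ do not tend to zero.

**Proof:** A martingale whose increments have uniformly bounded second moments is $o(t)$ almost surely. By Eq. (11) with $m=4$ and Lemma 2(b), this applies to the martingale parts of $\ln y_k$, of $\Psi_k$, and of the function $W$ for $m=1$. Summing Eq. (9) gives $\limsup t^{-1}\sum_{l<t}\Lambda^2(l)\le C\alpha^2$. By Hölder's inequality,
$$\limsup_{t\to\infty}\frac1t\sum_{l<t}\Lambda_\alpha^a(l)\le C\alpha^a,\qquad 0<a\le2.\tag{12}$$
The assertion on exposed links follows by summing Lemma 2(b). For small α it implies $\sum_t|y_{N_1}(t)|<\infty$.

Let $\phi_t=\alpha(y_{N_0}(t)-\alpha\lambda)$. Lemma 2(c) and Eq. (12) give
$$\bar E\Delta\Psi=-\alpha^2\nu-J\phi_t+f_t,\qquad Z_t:=\sum_{l<t}|f_l|\le C\alpha^{5/2}t+o(t).$$
Put $X_t=\sum_{l<t}(J\phi_l-f_l)$. Summing the increments of $\Psi$ yields
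$$X_{t,k}=p_k\ln\frac1{y_k(t)}-\alpha^2\nu_kt+o(t).\tag{13}$$
Since $\phi_t$ is bounded and $\lambda_k\nu_k=0$,
$$X_t\cdot\phi_t=\alpha\sum_k\Big[p_ky_k\ln\frac1{y_k}-\alpha\lambda_kp_k\ln\frac1{y_k}-\alpha^2t\,\nu_ky_k\Big]+o(t)\le o(t).$$
The last step holds because the first term in brackets is bounded and the other two are nonpositive.

In the norm $\|X\|^2=X^TJ^{-1}X$ we therefore have
$$\|X_{t+1}\|^2-\|X_t\|^2=2X_t\cdot\phi_t-2X_t^TJ^{-1}f_t+\|J\phi_t-f_t\|^2\le o(t)+C\|X_t\||f_t|+C|f_t|^2.$$
Let $X_t^*=\max_{l\le t}\|X_l\|$. Summation gives $(X_t^*)^2\le o(t^2)+CX_t^*Z_t+CZ_t^2$, so
$$X_t^*\le CZ_t+o(t)\le C\alpha^{5/2}t+o(t).$$
Eq. (13) now gives the estimate of $\ln y_k$. The identity $J\sum_{l<t}\phi_l=X_t+\sum_{l<t}f_l$ gives the estimate of the time average. The last two sentences of the theorem follow after decreasing $\alpha_0$. □

This gives a simple test for small constant rates. If every $\mu_k$ is negative, then $\lambda=0$ and $\nu>0$, so all absent links vanish. If some $\mu_k$ is positive, then $\lambda\ne0$, so some absent link survives.

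### 4.3 Two Examples

Suppose first that the node has a single parent $i$. A shadowed link $k$ has $p_k<p_i$ by the spanning condition, and $b_k=p_k/p_i$. The mean in Eq. (8) is zero, so
$$\mu_k=-\frac{1-c_i}{2c_i}\Big(1-\frac{p_k}{p_i}\Big)<0.$$
Every absent link therefore vanishes at small constant rates.

With two parents this can fail. Let $v_1,v_2$ be roots with prior $1/2$. Let each cause $v_3$ with strength $\theta\in(0,1)$, and $v_4$ with strength $1/2$. When the links into $v_4$ are learned, the absent link from $v_3$ is shadowed. Here $\omega=1$ when one root occurs and $\omega=1/3$ when both do. Hence
$$H_{11}=H_{22}=\tfrac13,\qquad H_{12}=\tfrac1{12},\qquad R=2\,\mathrm{Id},\qquad \Sigma=\mathrm{Id},$$
$$p_3=\frac{\theta(4-\theta)}4,\qquad H_{33}=\frac{\theta(8-\theta)}{12},\qquad b_{31}=b_{32}=\frac{\theta(5-\theta)}5.$$
Eq. (8) becomes
$$2\mu_3=\frac{2\theta^2}{15}-\frac{8-\theta}{3(4-\theta)}+\frac{4\theta(5-\theta)}{15}=\frac{2\theta^3-28\theta^2+85\theta-40}{15(4-\theta)}.$$
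The numerator increases on $[0,1]$ and has its root $\theta^*$ in $(0.57,0.58)$.

For fixed $\theta<\theta^*$, the absent link almost surely vanishes at every sufficiently small constant rate. For fixed $\theta>\theta^*$, it almost surely survives at every sufficiently small constant rate, with time average $\alpha\mu_3/J+O(\alpha^{3/2})$. The order α for absent links in Theorem 3 is therefore best possible, and the decay to zero observed in [13] is not a general property of the rules.

## 5 Comparisons With Related Work

The closest general result is that of Cappé and Moulines[3], Theorem 5 in the arXiv version. It applies to many latent variable models, but it assumes that the iterates stay away from the boundary, and it concludes only that they approach the stationary set. For noisy-or networks, Theorem 2 removes that assumption, permits limits on the boundary, and gives convergence to one global maximizer. Batch EM for this model was studied by Vomlel[18] and by Jurgelenaite and Heskes[6], who also examined the maxima of the likelihood. The concavity in Section 2 is known. Netrapalli and Sanghavi[10] used it for epidemic cascades.

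The function $D$ is a Bregman divergence in the variable $s$. Theorem 1 adapts the standard argument for mirror flows[1] to the moving weights $x_i$, and serves mainly as preparation. Kunstner, Kumar and Schmidt[7] interpret EM as mirror descent with a different divergence, that of the complete-data model. Orseau, Lattimore and Legg[12] control unbounded gradients for the analogous update of mixture weights, which has no random denominators $x_i$. The subsequence argument in Theorem 2 goes back to Opial[11].

Bias and variance expansions at constant rates are known for unconstrained, strongly convex stochastic gradient descent[5]. Azizian et al.[2] obtain local $1/t$ rates for deterministic entropic methods at boundary solutions. Theorem 3 combines both effects for the present rules, from any admissible initial state. The correction terms in Lemma 2 follow the perturbed test function method[8].

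Equilibria defined by complementarity conditions are classical for Lotka–Volterra systems[16]. Ramirez Osorio[14] recently showed that they determine survival and extinction exponents for a class of Lotka–Volterra diffusions. Chen et al.[4] studied the collapse of parameters to zero in a diffusion model of gradient descent. Theorem 4 concerns the discrete rules themselves, at a fixed rate and over infinite time. Its coefficients $\mu_k$ are not given in advance, but arise from sampling noise and from the fluctuations of the genuine strengths. The last step of its proof is modeled on Tanaka's monotonicity estimate for reflected processes[17].

## 6 Conclusions

With independent complete cases and the decreasing rates of Theorem 2, the rules of Peng and Zhou converge to a global maximum of the likelihood for every source. Under assumption (T) and a small constant rate, they converge in the stochastic sense that was conjectured. Absent links then become small, but some can persist.

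Several questions remain. Theorem 4 does not decide survival when $\lambda_k=\nu_k=0$. We have not tracked how the constants in Section 4 depend on the size of the network. Dependent cases and missing values are also outside the present analysis.

## Appendix

**I. Proof of Lemma 1.**

*Truncation.* The set $\mathcal K=\{y:L(c)-L(y)\le1\}$ is convex in the coordinates $s$. On it $s$ is bounded, because no node is sure, and $F_y(u)$ is bounded away from zero in all cases with $z=1$.

Let $a_i=u_i(s_i-s_i^*)\varepsilon$ and $A=\max\{1,s_1^*,\dots,s_d^*\}$. If $z=0$, then $a_i\le s_i^*$. If $z=u_i=1$, then $\varepsilon\le(1-y_i)/y_i$, so
$$a_i\le s_i\varepsilon\le s_i/(e^{s_i}-1)\le1.$$
Thus $a_i\le A$ always. Let $q$ be the least probability of a case. Choose $M\ge A$ so that $|a_i|\le M$ on $\mathcal K$ and $qM\ge dA+1$. Put $\bar a_i=\max\{a_i,-M\}$ and $G_i=\bar E\bar a_i$. We claim that
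$$\sum_iG_i\le-\Gamma,\qquad |G_i|\le C\sqrt\Gamma.\tag{14}$$

If no $a_i$ is truncated in any case, the first inequality follows from Eq. (1). Otherwise $\sum G_i\le dA-qM\le-1$.

The second inequality is immediate outside $\mathcal K$, where $\Gamma=1$. On $\mathcal K$ we have $G_i=g_i(y)(s_i-s_i^*)$. Optimality of $c$ gives $g_i(c)(s_i-s_i^*)\le0$ for each $i$. With $h=u\cdot(s-s^*)$, Taylor's formula gives
$$\Gamma\ge\sum_i|g_i(c)(s_i-s_i^*)|+\gamma\bar E[zh^2],\qquad |g_i(y)-g_i(c)|\le C\bar E[z|h|].$$
The Cauchy–Schwarz inequality completes the proof of Eq. (14).

*One update of a strength.* Write $D_i=D(c_i,y_i)$. We show that
$$\Delta D_i\le A\ln\frac1{1-\beta_i}\quad\text{always},\qquad \Delta D_i\le\beta_i\bar a_i+C\beta_i^2\quad\text{if }\beta_i\le\tfrac12.\tag{15}$$
Assume $u_i=1$, since otherwise nothing changes, and drop the index.

If $z=0$, then $y'=(1-\beta)y$, and the first bound follows from Eq. (4). The function $D$ is convex in $\ln y$ with derivative $s-s^*$, so
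$$\Delta D\le(s^*-s(y'))\ln\frac1{1-\beta}.$$
Define $\bar y\le y$ by $s(\bar y)=\min\{s,s^*+M\}$. Then
$$s(y')\ge s((1-\beta)\bar y)\ge s(\bar y)-\beta e^{A+M}.$$
Since $s^*-s(\bar y)=\bar a$, the second bound follows.

If $z=1$, then $0\le\Delta y=\beta\varepsilon y\le\beta(1-y)$, so $\Delta s\le-\ln(1-\beta)$. The first bound follows from Eq. (4), because $d\,\mathrm{Li}_2/ds\le1$ and $\ln y$ increases. Also $d^2\mathrm{Li}_2/dy^2\le1/(1-y)$, so for $\beta\le1/2$,
$$\Delta\mathrm{Li}_2\le\beta\varepsilon s+\beta^2.$$
This proves the second bound if $s^*=0$. Otherwise choose $\bar\varepsilon\in[0,\varepsilon]$ with $\varepsilon s-\bar\varepsilon s^*=\bar a$. Then $\bar\varepsilon\le(1+M)/s^*$ and
$$-s^*\ln(1+\beta\varepsilon)\le-s^*\ln(1+\beta\bar\varepsilon)\le-\beta\bar\varepsilon s^*+C\beta^2.$$
Adding the last two displays proves Eq. (15).

*Choice of $K$.* Put
$$\zeta_0=\sum_i\Big[\frac{p_i}{x_i}\bar a_i+K\,\frac{x_i-p_i}{x_i}\,(u_i-x_i)\Big].$$
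Its mean is
$$\bar E\zeta_0=\sum_iG_i+\sum_i\frac{p_i-x_i}{x_i}G_i-K\sum_i\frac{(x_i-p_i)^2}{x_i}.$$
Each term of the middle sum is at most $\Gamma/(2d)+C(x_i-p_i)^2/x_i$, with $C$ independent of $K$. For $x_i\ge p_i/2$ this follows from Eq. (14) and Young's inequality. For $x_i<p_i/2$ it follows from $|G_i|\le M$. Hence $\bar E\zeta_0\le-\Gamma/2-|x-p|^2$ for every sufficiently large $K\ge2A$.

*Small values of $x$.* Let $0<\tau<\min_ip_i/2$, to be fixed below, and let $\alpha\le\tau/4$. If all $x_i\ge\tau$, then $\beta_i=\alpha u_i/x_i+O(\alpha^2)$ and $\beta_i\le1/2$. Eq. (15) and Taylor's formula for $B$ give $\Delta V\le\alpha\zeta_0+C\alpha^2$. In these states we take $\zeta=\zeta_0$.

Otherwise pick $l$ with $x_l<\tau$. From $x_i'=(1-\alpha)x_i/(1-\beta_i)$ we get
$$\Delta B(p_i,x_i)\le3\alpha-p_i\ln\frac1{1-\beta_i}.$$
The first bound in Eq. (15), together with $K\ge2A$ and $x_l'\le2\tau$, gives
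$$\Delta V\le3dK\alpha-\tfrac12Kp_l\beta_l\le\alpha\zeta,\qquad \zeta=K\Big(3d-\frac{p_lu_l}{4\tau}\Big).$$
Fix $\tau$ so small that this $\zeta$ has mean at most $-1-d$ for every $l$.

The resulting $\zeta$ is bounded, and near $(p,c)$ it equals $\zeta_0=O(r)$. Thus $|\zeta|\le Cr$ in every state. □

**II. Proof of Lemma 2.**

If $z=1$, some genuine parent occurs, so $F_y\ge\min_{i\in S}y_i$. By the rules and the choice of κ, both $|\Delta\ln w_k|$ and $|\Delta\ln x_k|$ are at most $C\alpha(1+\Lambda)$. This proves the first assertion of (b).

Call a state *near* if $r\le r_0$, for a small fixed $r_0$, and *far* otherwise. In far states $\Lambda\ge\gamma$. All remaining estimates are then immediate, because the functions $\xi$ and $\Psi_k-p_k\ln y_k$, the latter defined below, are cut off.

In near states $\varepsilon$ is bounded, and the cut-offs equal one before and after the step. Also, Λ is bounded above and below by constant multiples of $|\xi|^2+|y_N|$. When $u_S\ne0$, with $h=u\cdot(s-s^*)$,
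$$\frac{F_c}{F_y}-1=-\omega h+\tfrac12\omega(1+2\omega)h^2+O(|h|^3).$$
Therefore, for $i\in S\cup N_0$,
$$g_i=-H_{iS}\chi-H_{iN}y_N+\tfrac12\bar E[u_i\omega(1+2\omega)(u_S\cdot\chi)^2]+O(r|y_N|+r^3).\tag{16}$$
For $k\in N_1$ we have $g_k=-p_k\sigma_k+O(r)$. With Eq. (2), this proves the rest of (b).

For $i\in S$, Eq. (2) gives
$$\Delta\chi_i=\frac{\alpha y_iu_i\varepsilon}{(1-y_i)x_i}+O(\alpha^2).$$
Together with Eq. (16) and Rule 1, this proves the first formula in (a). At $y=c$, given any $u$ with $u_S\ne0$, the variable $\varepsilon$ has mean zero and variance ω. Hence
$$\bar E[\Delta\xi\,\Delta\xi^T]=\alpha^2\operatorname{diag}(RH_{SS}R,\mathrm{Cov}(u))+O(\alpha^2r+\alpha^3).$$
The block diagonal matrix equals $\mathcal T(\hat\Sigma)$. Expanding $\Delta(\xi\xi^T)$ proves the second formula in (a).

For (c), let $\mathcal E=r|y_N|+r^3+\alpha r+\alpha^2$, which is $O(\Lambda_\alpha^{3/2})$. For $i\in S\cup N_0$ we have $g_i=O(r)$ and $\bar E[u_i\varepsilon^2]=H_{ii}+O(r)$. Expanding the logarithm of Eq. (2) gives
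$$p_i\bar E\Delta\ln y_i=\alpha g_i+\alpha\,\frac{x_i-p_i}{p_i}H_{iS}\chi-\frac{\alpha^2H_{ii}}{2p_i}+O(\alpha\mathcal E).$$
For $k\in N_0$ define
$$\Xi_k=p_k\ln y_k-\sum_{i\in S}b_{ki}\,p_i\ln(y_i/c_i),$$
with the sum cut off. The choice of $b_k$ cancels the terms of Eq. (16) that are linear in χ. What remains is
$$\bar E\Delta\Xi_k=-\alpha(Jy_{N_0})_k+\alpha\,\xi^TQ_k\xi-\frac{\alpha^2}2\Big(\frac{H_{kk}}{p_k}-\sum_{i\in S}b_{ki}\frac{H_{ii}}{p_i}\Big)+O(\alpha\mathcal E+\alpha|y_{N_1}|).\tag{17}$$
Here $Q_k$ is a constant symmetric matrix. Its quadratic form is $\frac12\bar E[\tilde u_k\omega(1+2\omega)(u_S\cdot\chi)^2]$ plus a bilinear form in χ and $x-p$.

Put $\Psi_k=\Xi_k+\operatorname{tr}\big(Q_k\mathcal T^{-1}(\xi\xi^T)\big)$. By (a), the added term replaces $\alpha\xi^TQ_k\xi$ in Eq. (17) by $\alpha^2\operatorname{tr}(Q_k\hat\Sigma)$, with error $O(\alpha\Lambda_\alpha^{3/2})$. The bilinear form contributes nothing to this trace, because $\hat\Sigma$ is block diagonal. The coefficient of $\alpha^2$ is therefore $\mu_k$. □

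**III. Proof of Lemma 3.**

*The absent links.* Let $U$ be the function
$$\sum_{k\in N_0}p_k\exp(\Xi_k/p_k)+\sum_{k\in N_1}y_k,$$
cut off. It is smooth, because $\exp(\Xi_k/p_k)$ is $y_k$ times a smooth factor $1+O(r)$. In near states $\gamma|y_N|\le U\le C|y_N|$ and $\Delta U=O(\alpha|y_N|)$. By Eq. (17),
$$\bar E\Delta\Xi_k=-\alpha(Jy_{N_0})_k+O\big(\alpha(r^2+\alpha+|y_{N_1}|)\big).$$
For exposed links, $\bar E\Delta y_k=\alpha y_k(-\sigma_k+O(r+\alpha))$. Thus
$$\frac{\bar E\Delta U}{\alpha}\le-y_{N_0}^TJy_{N_0}-\gamma|y_{N_1}|+C\big(r|y_N|^2+r|y_{N_1}|+|y_N|(|\xi|^2+\alpha)\big).$$
Fix $r_0$ so small that the two terms containing $r$ are absorbed by half of the negative terms. The right side is then at most $-\gamma|y_N|^2+C|y_N|(|\xi|^2+\alpha)$. By the binomial formula and Young's inequality, in near states
$$\bar E\Delta(U^m)\le\alpha\big(-\gamma|y_N|^{m+1}+C|\xi|^{2m+2}+C\alpha^{m+1}\big).\tag{18}$$
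In far states $\Delta(U^m)\le C\alpha$.

*Powers of Λ.* Lemma 1 gives $0\le\Lambda'\le\Lambda+\Theta$, where $\Theta=(1+\Lambda)(\kappa\alpha\zeta+C\alpha^2)$. In near states, by Eq. (7) and $|\zeta|\le Cr$,
$$\bar E\Theta\le-\gamma\alpha r^2+C\alpha^2,\qquad |\Theta|\le C\alpha,\qquad \Theta^2\le C\alpha^2\Lambda_\alpha.$$
In far states, for small α, $\bar E\Theta\le-\gamma\alpha\Lambda$ and $|\Theta|\le C\alpha\Lambda$. For each fixed integer $j\ge1$ and small α, the binomial formula now gives
$$\bar E\Delta(\Lambda^j)\le\begin{cases}-\gamma\alpha|\xi|^{2j}+C\alpha^2\Lambda_\alpha^{j-1}&\text{in near states},\\ -\gamma\alpha\Lambda^j&\text{in far states}.\end{cases}\tag{19}$$

*Combination.* In near states $\Lambda^j\le C(|\xi|^{2j}+|y_N|^j)$. For every $\eta>0$, Young's inequality gives $\alpha\Lambda_\alpha^{j-1}\le\eta\Lambda^j+C_\eta\alpha^j$. These two facts and Eq. (19) with $j=m$ prove Eq. (10).

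Finally, let $W=U^m+K_1\Lambda^{m+1}$. Choose $K_1$ so large that the negative terms of Eq. (19), with $j=m+1$, are at least twice the term $C\alpha|\xi|^{2m+2}$ of Eq. (18) in near states, and at least twice the bound on $\Delta(U^m)$ in far states. The same two facts then prove Eq. (9). The bounds on $W$ hold because $0\le U\le C\Lambda$ everywhere, $U\ge\gamma|y_N|$ in near states, and $\Lambda\ge\gamma$ in far states. □
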